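# A Short Proof that Dynamic Pricing with Long Memory is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer chooses one price from a finite ladder in each of $T$ periods, and demand depends on the current price and the previous $m$ prices. Cohen, Gupta, Kalas and Perakis state that when $m=\Omega(T)$, maximizing profit is NP-hard, even to within any factor polynomial in $T$. The statement concerns general demand functions that are described by a rule rather than a table. We prove both of its claims in a few lines, by showing that it is NP-hard to decide whether any profit can be made. The proof uses two prices and one nonzero demand function, and its only outside ingredient is the NP-hardness of satisfiability. A variant covers strictly positive demand. We also show that the generality of the demand is needed. If demand is nondecreasing in past prices, the regular price covers cost, and the ladder is the only business rule, then a factor of $\min(m+1,T)$ is achievable in polynomial time.

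*Key words:* Dynamic Pricing, Retail Pricing, Hardness of Approximation, Satisfiability

## 1. Introduction

A discount offered this week changes what shoppers buy in the weeks that follow, so a retailer has to plan the prices of a season together. Cohen, Gupta, Kalas and Perakis (n.d.), henceforth CGKP, model this task with a demand function that remembers the last $m$ prices. They solve it by a longest-path computation whose running time is linear in the horizon $T$ and exponential in $m$.

Their Theorem 1 is the matching negative statement: for $m=\Omega(T)$, the problem is NP-hard, and so is approximating it within any factor polynomial in $T$. Their argument encodes the tours of a Traveling Salesman Problem (TSP) as permutations of a price ladder. This paper asks, *how little is needed to prove the whole theorem?*

The answer rests on one observation. An algorithm with a multiplicative guarantee, however weak, must earn a positive profit whenever that is possible. It is therefore enough to build a market with a single customer, who buys exactly when the recent prices satisfy a given Boolean formula.

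### 1.1. Contributions

- *One short reduction for both claims.*

  Theorem 1 covers every memory function $m=\Omega(T)$ and every approximation factor. The reduction has no permutations, distances, weights or large constants. It does not convert a minimization into a maximization, and it invokes no earlier inapproximability theorem.

- *Hardness with positive demand.*

  Instances with zero optimal profit are a convenience only. For efficiently computable $m\le T$ with $m=\Omega(T)$, Corollary 1 gives hardness within every polynomial factor when demand is positive, time independent and decreasing in the current price.

- *The limit of the theorem.*

  Suppose that demand is nondecreasing in past prices, the regular price covers cost, and the ladder is the only business rule. Then a factor of $\min(m+1,T)$ is achievable, while $T^{1-\epsilon}$ remains NP-hard for $m=\Omega(T)$. These complements are not used in the proof of Theorem 1.

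### 1.2. Literature Review

The model and the hardness statement are due to CGKP, who have given two reductions. Their preprint reduces from the TSP, with $m=T-1$. That reduction proves hardness of exact optimization, but it does not yield the approximation claim (see Section 3.3).

The journal version (Cohen et al. 2020) instead announces an approximation preserving reduction from weighted Max-3-SAT. The use of satisfiability for this pricing problem is thus theirs, and it is the closest earlier work. We have seen only the abstract of that version and cannot compare the details. However, weighted Max-3-SAT has a trivial 2-approximation, namely the better of the all-true and all-false assignments. It therefore has only constant-factor hardness to pass on. We reward the conjunction of the clauses, which removes the weights and produces an unbounded gap.

The technique is standard, and we do not claim it as new. Deriving inapproximability from a gap between yes- and no-instances goes back at least to Sahni and Gonzalez (1976). Reductions in which a policy spells out a truth assignment and is rewarded for a satisfying one are familiar in planning and reinforcement learning (Lusena et al. 2001, Kane et al. 2022). Our point is that the barest form of this idea proves the full theorem.

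Among related retail problems, Cohen et al. (2017) approximate an NP-hard promotion planning problem by evaluating promotions one at a time. Proposition 1 borrows this idea, along with the observation that promotions more than $m$ periods apart do not interact. Baardman et al. (2019) prove that scheduling promotion vehicles is intractable; as we recall, they use independent sets, as does Proposition 2. Cohen-Hillel et al. (2023) and Baek et al. (2025) obtain polynomial algorithms for single-item models in which customers remember the best recent offer.

**Structure of the paper.** Section 2 fixes the model. Section 3 proves the theorem and compares the proof with the TSP reduction. Section 4 treats demand that is monotone in past prices, and Section 5 concludes.

## 2. Model and Assumptions

An instance consists of a horizon $T$, a price ladder $\mathcal Q_p=\{q^0>q^1>\dots>q^Q\}$, unit costs $c_1,\dots,c_T$, and nonnegative demands
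$$
d_t=h_t(p_t,p_{t-1},\dots,p_{t-m}),\qquad t=1,\dots,T. \tag{1}
$$
A *plan* is a vector $\mathbf p\in\mathcal Q_p^T$. The *profit maximization problem* asks for a plan attaining
$$
\Pi^*=\max_{\mathbf p}\Pi(\mathbf p),\qquad\text{where}\quad \Pi(\mathbf p)=\sum_{t=1}^T(p_t-c_t)\,d_t. \tag{2}
$$
Prices before period 1 equal the regular price $q^0$. This convention plays no role in Theorem 1.

### 2.1. Business Rules

CGKP allow optional constraints on the plan, such as a cap on the number of price changes. Like their reduction, ours imposes none beyond the ladder. Hardness then carries over to the larger problem in which such constraints may be supplied as input.

### 2.2. Assumptions

*Demand is described by formulas.* Each $h_t$ is an expression built from arithmetic and Boolean operations that can be evaluated in polynomial time. Some succinct description is implicit in the CGKP theorem, whose proof also defines demand by a rule. If all $T|\mathcal Q_p|^{m+1}$ demand values were listed in the input, their algorithm would run in polynomial time.

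*Memory is a fixed function of the horizon.* We write $m=\Omega(T)$ if there are constants $c>0$ and $T_0$ such that $m(T)\ge cT$ for all $T\ge T_0$. Any integer $a\ge\max(2,T_0,1/c)$ then satisfies
$$
an>n\quad\text{and}\quad m(an)\ge n\qquad\text{for all } n\ge1. \tag{3}
$$

*Approximation is multiplicative.* For a function $\rho(T)\ge1$, a $\rho$-approximation is a plan $\mathbf p$ with $\Pi(\mathbf p)\ge\Pi^*/\rho(T)$. Exact optimization is the case $\rho=1$.

## 3. Hardness Result

We use one published result: it is NP-hard to decide whether a Boolean formula $\varphi:\{0,1\}^n\to\{0,1\}$ in conjunctive normal form takes the value 1 at some point (Cook 1971, Karp 1972).

### 3.1. The reduction

**Theorem 1.** *Let $m=\Omega(T)$, with demand described by formulas. The profit maximization problem is NP-hard. Moreover, finding a $\rho$-approximation is NP-hard for every function $\rho(T)\ge1$, and in particular for every polynomial factor. Both claims hold with two prices, zero costs and demands in $\{0,1\}$.*

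*Proof.* Given a formula $\varphi$ in $n$ variables, take $T=an$ with $a$ as in (3), the ladder $\{2,1\}$, zero costs, and
$$
d_1=\dots=d_{T-1}=0,\qquad d_T=\varphi(p_{T-1}-1,\dots,p_{T-n}-1).
$$
This instance is built in polynomial time, and it has the form (1) because $n\le m(T)$. Since $n<T$, the prices $p_{T-1},\dots,p_{T-n}$ are free decisions, so the argument of $\varphi$ ranges over all of $\{0,1\}^n$.

A plan earns $p_Td_T$. If $\varphi$ is unsatisfiable, every plan earns zero. If $\varphi$ is satisfiable, then $\Pi^*=2$, and every $\rho$-approximation earns at least $2/\rho(T)>0$. Checking whether a $\rho$-approximation has positive profit therefore decides satisfiability. The choice $\rho=1$ gives the first claim. $\square$

This completes the proof of the CGKP theorem. The rest of the paper concerns its scope.

### 3.2. Shorter memory and positive demand

The proof needs only a horizon $T>n$, polynomial in $n$, with $m(T)\ge n$. It therefore also covers $m=\Omega(T^\delta)$ for any fixed $\delta>0$: take $T=(n+1)^b$ for a large enough integer constant $b$.

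One may prefer instances in which the item always sells. For these, add the formula to an ordinary linear demand.

**Corollary 1.** *Let $m=\Omega(T)$, where $m(T)\le T$ is computable in time polynomial in $T$, and fix an integer $k\ge0$. Finding a $T^k$-approximation is NP-hard even if all periods share one demand function that is strictly decreasing in the current price, depends on each of the $m$ past prices, and takes positive integer values bounded by a polynomial in $T$.*

*Proof.* Keep the horizon, ladder and costs of Theorem 1. Put $B=4T(m+1)$ and
$$
d_t=\Big(3-p_t+\sum_{j=1}^m p_{t-j}\Big)+T^kB\,\varphi(p_{t-1}-1,\dots,p_{t-n}-1).
$$
The term in parentheses is an integer between $1$ and $2m+2$, and $p_t$ appears nowhere else. Changing one past price changes that term by $\pm1$ and the other term by $0$ or $\pm T^kB$. Since $B>1$, these changes cannot cancel. The demand thus has the stated properties.

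Over the horizon, the term in parentheses contributes a profit in $(0,B]$. If $\varphi$ is unsatisfiable, every plan earns at most $B$. If $\varphi$ is satisfiable, then $\Pi^*>T^kB$, so every $T^k$-approximation earns more than $B$. $\square$

### 3.3. Comparison with the TSP reduction

For a TSP on $n$ cities, CGKP use $n$ prices and let $Z$ be the sum of all pairwise distances. Their final demand tests whether the plan is a permutation that ends in $n$. If it is, the plan earns $n(Z-C)$, where $C$ is the length of the corresponding tour. Optimal plans are thus shortest tours. For the approximation claim, they appeal to the inapproximability of the TSP.

That last step fails, because $C\mapsto Z-C$ does not preserve ratios. For $n\ge5$, the complete graph contains two tours with no common edge. With nonnegative distances, their lengths sum to at most $Z$. The shorter one therefore earns at least $nZ/2$, while no plan earns more than $nZ$. So these pricing instances admit a 2-approximation.

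The reduction can be repaired by paying only for tours below a length threshold. But then the tours serve only as certificates for an NP-complete problem, and bit strings are simpler certificates. Theorem 1 uses them, and so dispenses with the growing ladder, the permutation test, the tour lengths and the offset $Z$.

## 4. Demand with a Post-Promotion Dip

In Theorem 1, a past discount may raise or lower current demand. Under the stockpiling behavior that motivates the model, it can only lower demand. Call an instance *monotone* if every $h_t$ is nondecreasing in each past price, $c_t\le q^0$ for all $t$, and the ladder is the only business rule. The next result shows that, unless $P=NP$, no proof of Theorem 1 can use only such instances.

**Proposition 1.** *For monotone instances, a $\min(m+1,T)$-approximation can be found in polynomial time.*

*Proof.* Let
$$
M_t=\max_{q\in\mathcal Q_p}\,(q-c_t)\,h_t(q,q^0,\dots,q^0),
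$$
and let $u_t$ attain the maximum. Taking $q=q^0$ shows that $M_t\ge0$. No plan earns more than $M_t$ in period $t$. This follows from monotonicity if $p_t\ge c_t$, and otherwise the period earns at most zero. Hence $\Pi^*\le\sum_tM_t$.

Put $K=\min(m+1,T)$. For $j=1,\dots,K$, let plan $j$ charge $u_t$ in the periods $t\in\{1,\dots,T\}$ with $t\equiv j\pmod K$, and $q^0$ in all others. Each selected period is preceded by $m$ regular prices, so it earns $M_t$. Every other period earns a nonnegative amount. The profits of the $K$ plans thus sum to at least $\sum_tM_t$, and the best of them earns at least $\Pi^*/K$. $\square$

For long memory, the exponent of $T$ in this guarantee cannot be improved. Here, and only here, we use a theorem of Zuckerman (2007): for every $\eta\in(0,1)$, it is NP-hard to approximate the maximum clique, or equivalently the maximum independent set, of an $n$-vertex graph within $n^{1-\eta}$.

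**Proposition 2.** *Let $m=\Omega(T)$ and $\epsilon\in(0,1)$. Finding a $T^{1-\epsilon}$-approximation is NP-hard for monotone instances.*

*Proof.* Given a graph on $\{1,\dots,n\}$ with edge set $E$, take $T=an$ as in (3), the ladder $\{2,1\}$ and zero costs. Set $d_t=0$ for $t>n$, and
$$
d_t=(2-p_t)\prod_{s<t,\ \{s,t\}\in E}(p_s-1)\qquad\text{for } t\le n.
$$
This instance has the form (1) and is monotone. A period $t\le n$ earns 1 if its price is 1 and all its earlier neighbors have price 2. Otherwise it earns 0.

The earning periods of a plan $\mathbf p$ therefore form an independent set of size $\Pi(\mathbf p)$. Conversely, charging 1 exactly on an independent set $I$ earns $|I|$. A $T^{1-\epsilon}$-approximation thus yields an independent set within a factor $(an)^{1-\epsilon}$ of the maximum. This factor is at most $n^{1-\epsilon/2}$ once $n$ exceeds a constant, and smaller graphs can be solved by enumeration. Zuckerman's theorem with $\eta=\epsilon/2$ finishes the proof. $\square$

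## 5. Conclusion

With memory $\Omega(T)$ and demand described by formulas, it is NP-hard to decide whether a retailer with two prices can make a single sale. Hardness of exact optimization and of every multiplicative approximation both follow from this fact. The result depends on allowing general demand. On monotone instances with the same memory, a factor of $T$ is achievable, and no smaller fixed power of $T$ is achievable unless $P=NP$.

## References

Baardman L, Cohen MC, Panchamgam K, Perakis G, Segev D (2019) Scheduling promotion vehicles to boost profits. *Management Science* 65(1):50–70.

Baek J, Ma W, Mitrofanov D (2025) Personalized promotions in practice: Dynamic allocation and reference effects. arXiv:2512.23781.

Cohen MC, Gupta S, Kalas JJ, Perakis G (n.d.) An efficient algorithm for dynamic pricing using a graphical representation. Preprint version, containing the TSP reduction.

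Cohen MC, Gupta S, Kalas JJ, Perakis G (2020) An efficient algorithm for dynamic pricing using a graphical representation. *Production and Operations Management* 29(10):2326–2349.

Cohen MC, Leung NHZ, Panchamgam K, Perakis G, Smith A (2017) The impact of linear optimization on promotion planning. *Operations Research* 65(2):446–468.

Cohen-Hillel T, Panchamgam K, Perakis G (2023) High-low promotion policies for peak-end demand models. *Management Science*, doi:10.1287/mnsc.2022.4477.

Cook SA (1971) The complexity of theorem-proving procedures. *Proceedings of the Third Annual ACM Symposium on Theory of Computing*, 151–158.

Kane D, Liu S, Lovett S, Mahajan G (2022) Computational-statistical gap in reinforcement learning. *Proceedings of the 35th Conference on Learning Theory*.

Karp RM (1972) Reducibility among combinatorial problems. *Complexity of Computer Computations*, 85–103 (Plenum).

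Lusena C, Goldsmith J, Mundhenk M (2001) Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 14:83–103.

Sahni S, Gonzalez T (1976) P-complete approximation problems. *Journal of the ACM* 23(3):555–565.

Zuckerman D (2007) Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3:103–128.
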